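# Honest Coverage Rates for Matrix Completion with Gaussian, Poisson and Binary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard entrywise confidence intervals for matrix completion assume that the matrix is exactly low rank and that every factor stands far above the noise. We ask what it costs to guarantee their *coverage rate*, the fraction of entries covered, without these assumptions. For Gaussian and Poisson noise it costs nothing when most entries are missing: a procedure valid for every bounded matrix attains the usual length. For binary noise, or heterogeneous noise of unknown variance, validity over all matrices of rank at most $R$ costs a factor of order $R^{1/4}$. When the variances form a rank-one matrix, we find the exact constant and limit law of the shortest length. It is attained by widths proportional to the $4/5$ power of the noise level.

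## 1. Introduction

| Noise | Valid for | Half-length when the usual assumptions hold |
|---|---|---|
| Gaussian (known variance), Poisson | all bounded matrices | $z_{\alpha/2}\,s_{ij}$ |
| Binary | all bounded matrices | need not tend to zero |
| Binary, or unknown variances | bounded, rank at most $R$ | $\Lambda\bar\sigma R^{1/4}/\sqrt{np}$ on average |

*Table 1: Honest intervals as the sampling rate $p$ tends to zero. Section 4 defines the random factor $\Lambda$ and the noise level $\bar\sigma$.*

In noisy matrix completion, one sees a random subset of the entries of an $n\times n$ matrix $M^*$, each corrupted by noise, and estimates the whole matrix. Chen et al. (2019) and Xia and Yuan (2021) showed how to attach confidence intervals to the estimates. Farias, Li and Peng (2022) obtained the standard error $s_{ij}$ under heterogeneous sub-exponential noise, with parallel formulas for Gaussian, Poisson and binary data. They judged the intervals by the fraction of entries covered for a given total length.

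**Toward Checkable Guarantees:** These results require the smallest nonzero singular value to far exceed $\sqrt{n/p}$. A factor somewhat below that level is lost in the spectrum of the noise. Yet it moves the entries by about $1/\sqrt{np}$, which is the order of $s_{ij}$. Nor can the coverage rate be read off a test set, since held-out entries are far noisier than the intervals are wide. Indeed, Farias et al. had to construct a "true" matrix by SVD to evaluate coverage on sales data.

We therefore ask: *can the coverage rate be guaranteed from the data alone, and at what length?* Table 1 gives the answer, which separates the three noise models. Both of our procedures run in polynomial time.

**Related Work:** We draw on three streams of work. The first is *honest inference for matrix completion*. The closest paper is Carpentier et al. (2018), on Frobenius balls under homoskedastic noise. They showed that rank-adaptive balls exist when the variance is known. For unknown variance they proved a lower bound of order $R^{1/4}$, for $R\le n^{1/3}$, and asked whether it is tight. Our lower bound refines their clustered-column prior. What we add is entrywise intervals, heterogeneous noise, a matching procedure and exact constants. Conformal methods (Gui et al., 2023) need no rank assumption, but they cover the noisy entries, so their widths do not shrink.

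The second is *average coverage* (Wahba, 1983; Cai et al., 2014; Armstrong et al., 2022), from which we take the idea of controlling bias on average. We also use held-out risk estimation (Robins and van der Vaart, 2006) and the link between length and testing (Pratt, 1961). Proposition 4(b) is a matrix version of an observation of Barber (2020).

The third is the analysis of likelihood ratios through *short cycles* (Janson, 1995; Mossel et al., 2015).

**Notation:** The spectral norm is $\|A\|$, and $\|A\|_4^4=\operatorname{tr}[(AA^\top)^2]$. The largest row norm is $\|A\|_{2,\infty}$. We write $\circ$ for the entrywise product, $\operatorname{avg}$ for the average over all entries, and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. Throughout, $g\sim\mathcal N(0,1)$ and $\mathbb P(g>z_\gamma)=\gamma$.

## 2. Model

Let $O=M^*+E\in\mathbb R^{n\times n}$. We observe a set $\Omega$ of positions and the matrix $P_\Omega(O)$, which equals $O$ on $\Omega$ and zero elsewhere. Put $d=np$. All limits are as $n\to\infty$, and $L$ is a known constant.

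**Assumption 1 (Uniform Sampling).** Positions belong to $\Omega$ independently with known probability $p$, and $d\ge\log^4n$.

**Assumption 2 (Bounded Means, Sub-exponential Noise).** We have $|M^*_{ij}|\le L$. The $E_{ij}$ are independent of each other and of $\Omega$, with mean zero, variance $\sigma_{ij}^2$ and $\|E_{ij}\|_{\psi_1}\le L$.

An *instance* is a matrix $M^*$ together with the noise laws. We study two classes of instances.

- In $\mathcal V(v)$, we have $\sigma_{ij}^2=v(M^*_{ij})$ for a known polynomial $v(t)=v_0+v_1t+v_2t^2$. The rank is arbitrary.
- In $\mathcal R(R)$, the rank of $M^*$ is at most $R$. The variances are arbitrary.

A procedure returns an interval for every entry, with half-length $h_{ij}$. Its coverage rate $\mathrm{CR}$ is the fraction of the $M^*_{ij}$ covered, and $\bar h=\operatorname{avg}h_{ij}$. Fix $\alpha\in(0,1/3]$ and $\delta\in(0,1/2)$. The procedure is **honest** over a class if, for every $\gamma>0$,
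$$\liminf_n\ \inf_{\text{instances}}\mathbb P(\mathrm{CR}\ge1-\alpha-\gamma)\ge1-\delta .$$

We measure length where the existing theory applies. A sequence of instances is **regular** if $M^*$ has fixed rank $r$ and its $r$-th singular value is at least a constant times $n$. Its singular vectors $U,V$ then have rows of norm $O(n^{-1/2})$. With $P=UU^\top$ and $Q=VV^\top$, the standard error of Farias et al. is given by
$$s_{ij}^2=\frac1p\Big(\sum_l\sigma_{lj}^2P_{il}^2+\sum_l\sigma_{il}^2Q_{lj}^2\Big)=O(1/d).$$

## 3. Algorithm

Each algorithm specifies a sequence $\varepsilon\to0$, and we put $\omega=\log(1/\varepsilon)$. The algorithms share three ingredients.

*Folds.* Assign the observed entries independently to $\Omega_1,\Omega_2,\Omega_3$ with probabilities $1/\omega$, $1-2/\omega$, $1/\omega$. Let $q_t$ be the probability that a position is in $\Omega_t$, given that it is in no earlier fold. Then $q_1,q_3\sim p/\omega$, and $q:=q_2$ satisfies $q\sim p$ and $q\le p$.

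*Pilot.* Let $Y_1=P_{\Omega_1}(O)/q_1$. Form the matrices of its left and right singular vectors with singular value at least $n/\omega$. Set to zero their rows of norm above $\sqrt{\omega/n}$, and let $\hat U,\hat V$ be orthonormal bases of the resulting column spaces. Put $\hat P=\hat U\hat U^\top$, $\hat Q=\hat V\hat V^\top$ and $M^0=\hat PY_1\hat Q$. If
$$\|\hat U\|_{2,\infty}^2,\ \|\hat V\|_{2,\infty}^2\le2\omega/n,\qquad\|M^0\|\le\omega n\tag{1}$$
fails, replace all of these by zero. Thus $\hat P,\hat Q$ always have rank at most $2\omega$, and $|M^0_{ij}|\le2\omega^2$. Define
$$Y=P_{\Omega_2}(O-M^0)/\sqrt{nq},\qquad\mathcal T(A)=\hat PA+A\hat Q-\hat PA\hat Q .$$

*Markov intervals.* Given a center $A$ and a level $e>0$, these are $A_{ij}\pm\sqrt{e\zeta_{ij}/\alpha}$, with $\zeta_{ij}$ independent and uniform on $[0,1]$. Entries are missed independently, with probability at most $\alpha(A_{ij}-M^*_{ij})^2/e$. So $\mathrm{CR}\ge1-\alpha-o_P(1)$ whenever the squared errors, outside $o(n^2)$ entries, sum to at most $n^2e$. The average half-length is $(1+o_P(1))\frac23\sqrt{e/\alpha}$.

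**Algorithm 1 (known variance function).** Take $\varepsilon=p+1/d$.

1. Compute the one-step estimate $\hat M=M^0+\sqrt{n/q}\,\mathcal T(Y)$ and
$$\hat s_{ij}^2=\frac nq\Big(\sum_lY_{lj}^2\hat P_{il}^2+\sum_lY_{il}^2\hat Q_{lj}^2\Big).$$
2. Estimate its mean squared error by
$$\hat e=\frac1{n^2q_3}\sum_{(i,j)\in\Omega_3}\Big[(O_{ij}-\hat M_{ij})^2-\frac{v(O_{ij})}{1+v_2}\Big].$$
3. If $\hat e\le\operatorname{avg}\hat s_{ij}^2+1/(\omega d)$, *accept* and return $\hat M_{ij}\pm(z_{\alpha/2}\hat s_{ij}+\omega^{-1/4}d^{-1/2})$. Otherwise return Markov intervals with center $\hat M$ and level $\hat e+1/(\omega d)$.

With unknown variances, squared residuals cannot separate bias from noise. We use instead the sum over four-cycles,
$$\mathsf C(A)=\sum_{i\ne i',\,j\ne j'}A_{ij}A_{ij'}A_{i'j}A_{i'j'}=\|A\|_4^4-\sum_i\|A_{i\cdot}\|^4-\sum_j\|A_{\cdot j}\|^4+\sum_{ij}A_{ij}^4.\tag{2}$$

**Algorithm 2 (rank at most $R$).** Take $\varepsilon=p\sqrt R+1/d+1/R$.

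1. Let $\hat F_i,\hat F'_j$ be the row and column averages of $P_{\Omega_1}(O\circ O)/q_1-M^0\circ M^0$, clipped to $[L^{-2},2L^2]$. Divide each observation by $\hat a_{ij}=(\hat F_i\hat F'_j)^{2/5}$. Recompute the pilot and $Y$ from the rescaled data.
2. Compute
$$G_1=\hat U^\top\operatorname{off}(YY^\top)\hat U,\qquad G_2=\hat V^\top[\operatorname{off}(Y^\top Y)-Y^\top\hat PY]\hat V,$$
$$T=\mathsf C(Y)-\|G_1\|_F^2-\|G_2\|_F^2,\qquad\hat\nu=2\sqrt{\mathsf C(Y\circ Y)},$$
$$\hat u=(T+z_\delta\hat\nu)_++\omega^{-3}|\mathsf C(Y)|+\omega^{-1}.$$
3. Form Markov intervals with center $M^0$ and level $\sqrt{R\hat u}/(nq)$. Multiply the $(i,j)$ interval by $\hat a_{ij}$ and return it.

## 4. Results

**Theorem 1.** *Suppose $v_2\ne-1$ and $p\to0$. Algorithm 1 is honest over $\mathcal V(v)$ for every $\delta$. Along every regular sequence in $\mathcal V(v)$,*
$$\operatorname{avg}|h_{ij}-z_{\alpha/2}s_{ij}|=o_P(d^{-1/2}).$$

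For the next two results, let $F_i,F'_j$ be the row and column averages of $(\sigma_{ij}^2)$, and let $a_{ij}=(F_iF'_j)^{2/5}$. Define
$$\bar\sigma=\operatorname{avg}(a_{ij})\Big(\frac1n\big\|(\sigma_{ij}^2/a_{ij}^2)\big\|_4\Big)^{1/2},\qquad\Lambda=\frac2{3\sqrt\alpha}\big[2(g+z_\delta)_+\big]^{1/4}.$$
If $(\sigma_{ij}^2)$ has rank one, then $a_{ij}\propto\sigma_{ij}^{4/5}$ and $\bar\sigma=(\operatorname{avg}\sigma_{ij}^{4/5})^{5/4}$.

**Theorem 2.** *Suppose $R\to\infty$ and $p\sqrt R\to0$. Algorithm 2 is honest over $\mathcal R(R)$. Along every regular sequence with all $\sigma_{ij}\ge1/L$,*
$$\ell_n:=\frac{\sqrt d\,\bar h}{\bar\sigma R^{1/4}}\ \Longrightarrow\ \Lambda .$$

**Theorem 3.** *Suppose $R\to\infty$ and $R=o(\min(n,d^2))$. Take a regular sequence in which each $O_{ij}$ has two possible values in $[-L/4,L/4]$ and $\sigma_{ij}\ge1/L$. Take any procedure that is honest over the instances in $\mathcal R(R)$ with the same possible values. Then, for every $t>0$:*

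*(a) $\liminf\mathbb P(\ell_n\ge t)>0$.*

*(b) If $(\sigma_{ij}^2)$ has rank one and $\max\sigma_{ij}\le(3\alpha)^{-5/4}\bar\sigma$, then $\liminf\mathbb P(\ell_n\ge t)\ge\mathbb P(\Lambda\ge t)$.*

Theorems 2 and 3 both apply when $1\ll R\ll\min(d^2,p^{-2})$. For $d\le\sqrt n$, this includes every growing $R$ with $R^{1/4}/\sqrt d\to0$. In case (b), no honest procedure improves on any quantile of the limiting length of Algorithm 2. At $\alpha=0.05$, the condition in (b) allows $\max\sigma_{ij}$ up to $10.7\bar\sigma$.

Neither hypothesis of Theorem 1 can be dropped.

**Proposition 4.** *Take a procedure that is honest over all $M^*\in[1/4,3/4]^{n\times n}$, and run it at $M^*\equiv1/2$.*

*(a) For Gaussian or Poisson noise with $\liminf p>0$, we have $\liminf\mathbb P(\sqrt d\,\bar h\ge t)>0$ for every $t$.*

*(b) For binary noise and any $p$, there is $c>0$ with $\liminf\mathbb P(\bar h\ge c)\ge1/2$.*

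Three examples illustrate these statements.

*1. Gaussian and Poisson Noise.* Here $v(t)=\sigma^2$ or $v(t)=t$. Honesty over all bounded matrices is free exactly when $p\to0$. Theorem 1 also covers binomial data with at least two trials.

*2. Binary Noise.* Here $v(t)=t-t^2$, which is the excluded case $v_2=-1$. At a constant matrix with $\alpha=\delta=0.05$, the median optimal half-length is about $1.45R^{1/4}$ times $1.96s_{ij}$.

*3. Heterogeneous Noise.* Under Theorem 3(b), it is optimal to allocate expected length in proportion to $\sigma_{ij}^{4/5}$. The leverages that appear in $s_{ij}$ play no role.

## 5. Proof Overview

It suffices to prove honesty along an arbitrary sequence of instances. Constants $C$ do not depend on $n$, and $x\preceq y$ means $x\le C\omega^Cy$. A quantity is *negligible*, written $\mathsf o$, if it is $O_P(\varepsilon^c)$ for some $c>0$. Multiplying by a power of $\omega$ preserves negligibility.

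Condition on the first fold, and put
$$\Delta=\sqrt{q/n}\,(M^*-M^0),\qquad B=(I-\hat P)\Delta(I-\hat Q),\qquad X=\Delta-P_{\Omega_1}\Delta .$$
Then $Y=X+N$, where $N$ has independent centered entries with variances $\Gamma_{ij}$. By (1), $X_{ij}^2\preceq p/n$, and for each fixed $l\ge2$,
$$\mathbb E|Y_{ij}|^l,\ \mathbb E|N_{ij}|^l\preceq d^{1-l/2}/n.\tag{3}$$

**Lemma 1.** *With probability $1-o(1)$, $\|P_{\Omega_1}\Delta-q_1\Delta\|\preceq p$. Along a regular sequence, $\|\Delta\|_F=O_P(\sqrt\omega)$, and the following are negligible:*
$$\|\hat P-P\|_F,\quad\|\hat Q-Q\|_F,\quad\|B\|_F,\quad\|\hat P\Delta\hat Q\|_F,\quad\operatorname{avg}|n\Gamma_{ij}-\sigma_{ij}^2| .$$

For every $M^*$, the error of $\hat M$ is a bias plus an approximately Gaussian term whose variance we can estimate. The held-out risk has precision about $(n^2p)^{-1/2}=\sqrt p/d$, while $s_{ij}^2$ has order $1/d$. When $p\to0$, any bias large enough to matter is therefore detected. This gives Theorem 1.

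Theorem 2 combines the inequality $\|B\|_F^4\le R\|B\|_4^4$ with an upper confidence bound for $\|B\|_4^4$, based on the next lemma.

**Lemma 2.** *Let $1/d\le\varepsilon\to0$. Let $Y=X+N$ have independent entries and mean $X$, and suppose that (3) holds and $X_{ij}^2\preceq\varepsilon/n$. Put $\nu^2=\operatorname{Var}\mathsf C(N)=4\mathsf C(\Gamma)$. Then:*

*(a) $\mathsf C(Y)=\mathsf C(X)+\mathsf C(N)+\mathsf o\cdot(1+\|X\|_4^2)$.*

*(b) Each moment of $\mathsf C(N)$ differs from that of $\nu g$ by $\preceq1/d$.*

*(c) $\hat\nu=\nu+\mathsf o$.*

For Theorem 3, let $M^\circ$ be the given regular matrix and $\mathbb P_0$ the law of its data. We add a perturbation whose spectrum is flat and whose entries are least favorable for Markov intervals.

Put $\pi_{ij}=1$ for part (a), and $\pi_{ij}=(\sigma_{ij}/\bar\sigma)^{4/5}$ for part (b). In both cases $\pi_{ij}=u_iu'_j\le1/(3\alpha)$, where $u,u'$ have average one and are bounded above and away from zero. Fix $\mu>0$, and set
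$$k=R-r,\qquad\kappa=\max_ju'_j,\qquad\rho=\bar\sigma(2k\mu)^{1/4}/\sqrt{\alpha d}.$$
Draw the following independently:

- column labels $c(j)$, uniform on $[k]$;
- symmetric variables $\eta_j\in\{0,\pm1\}$, nonzero with probability $u'_j/\kappa$;
- variables $\xi_{il}$ for $l\in[k]$, uniform on $[-1,1]$ with probability $3\alpha\kappa u_i$ and zero otherwise.

Let $W_{ij}=\rho\,\pi_{ij}\,\xi_{i,c(j)}\,\eta_j$, except that we *delete* (set to zero) every column whose label occurs more than $2n/k$ times. Since $n/k\to\infty$, only $o_P(n)$ columns are deleted. Since $\rho\to0$, the matrix $M^\circ+W$ is an admissible mean of rank at most $R$. Let $\mathbb P_1$ be the joint law of the prior variables and the data. Let $\mathcal L$ be the likelihood ratio of its data marginal to $\mathbb P_0$.

**Lemma 3.** *$\mathbb E_0\mathcal L^2$ is bounded, and stays uniformly bounded if the prior is conditioned on $(|\eta_j|)_j$. In case (b), $\limsup\mathbb E_0\mathcal L^2\le e^{\mu^2}$.*

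Appendix A proves the main results from these lemmas, and Appendix B proves the lemmas.

## 6. Conclusion

When most entries are missing, Gaussian and Poisson data can certify the usual intervals. Binary data cannot, and the cost is governed by a four-cycle statistic. Our results are asymptotic, and Theorem 1 requires the variance function to be correct. We have not determined the optimal length for $R\gtrsim p^{-2}$, or the exact constant when the variance matrix has rank above one.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Condition on the first fold and write
$$\sqrt{nq}\,(\hat M-M^*)=Z+b,\qquad Z=n\mathcal T(N),\qquad b=-n\big(B+\mathcal T(P_{\Omega_1}\Delta)\big).$$
The matrix $b$ is now fixed, and $|b_{ij}|\preceq\sqrt d$ by (1). Put $z=z_{\alpha/2}$.

*The Gaussian term.* The coefficient of $N_{xy}$ in $Z_{ij}$ is
$$n\big(\hat P_{ix}1_{y=j}+1_{x=i}\hat Q_{yj}-\hat P_{ix}\hat Q_{yj}\big),$$
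whose absolute value is $\preceq1_{y=j}+1_{x=i}+1/n$. By (3), the variance $t_{ij}^2$ of $Z_{ij}$ is $\preceq1$, and joint cumulants of order $l\ge3$ are $\preceq d^{1-l/2}$ in absolute value. Entries sharing neither a row nor a column have covariance $\preceq1/n$ in absolute value. Hence
$$\operatorname{avg}Z_{ij}^2=\operatorname{avg}t_{ij}^2+\mathsf o,\qquad\operatorname{avg}Z_{ij}^4=O_P(\omega^C).$$

Divide each $Z_{ij}$ by $t_{ij}+1/(z\omega)$. For two entries sharing neither a row nor a column, every subsequential limit is a pair of independent centered Gaussians with variances at most one. Chebyshev's inequality therefore gives
$$\operatorname{avg}1\{|Z_{ij}|\le zt_{ij}+1/\omega\}\ge1-\alpha-o_P(1).\tag{4}$$

The same coefficient bounds show that, up to an error $\preceq1/n$,
$$t_{ij}^2=n^2\sum_l\hat P_{il}^2\Gamma_{lj}+n^2\sum_l\Gamma_{il}\hat Q_{lj}^2.\tag{5}$$
As an estimate of (5), $\hat t_{ij}^2:=nq\hat s_{ij}^2$ has bias $\preceq p$ and variance $\preceq1/d$. So $\operatorname{avg}|\hat t_{ij}^2-t_{ij}^2|$ is negligible, and so is $\operatorname{avg}(\hat t_{ij}-t_{ij})^2$.

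*The held-out risk.* Let $m=n^{-2}\sum_{(\Omega_1\cup\Omega_2)^c}(Z_{ij}+b_{ij})^2$. We have $\mathbb Ev(O_{ij})=(1+v_2)\sigma_{ij}^2$. Given the first two folds, $nq\hat e$ therefore has mean $m$ and variance at most
$$\frac{Cd^2}{n^2q_3}\operatorname{avg}(1+\hat M_{ij}^4)=O_P(\omega^Cp).$$
Thus $nq\hat e=m+\mathsf o$.

Put $\beta^2=n^{-2}\sum_{\Omega_1^c}b_{ij}^2$. Since $\mathcal T$ is an orthogonal projection, the centered sum $n^{-2}\sum_{\Omega_1^c}b_{ij}Z_{ij}$ has variance $\preceq\beta^2/n$. Also,
$$n^{-2}\sum_{\Omega_2}b_{ij}^2=O_P(p)\beta^2,\qquad n^{-2}\sum_\Omega Z_{ij}^2\le\Big(\frac{|\Omega|}{n^2}\operatorname{avg}Z_{ij}^4\Big)^{1/2}=\mathsf o .$$
Expanding $m$, and applying Cauchy–Schwarz to the cross term on $\Omega_2$, we get
$$nq(\hat e-\operatorname{avg}\hat s_{ij}^2)=\beta^2+\mathsf o\cdot(1+\beta^2).\tag{6}$$

*Honesty.* Outside an event of probability $o(1)$, acceptance implies $\beta^2\le2/\omega$. Then all but $o_P(n^2)$ entries satisfy $|b_{ij}|+z|\hat t_{ij}-t_{ij}|\le\omega^{-1/4}/2$, and (4) gives the coverage rate. On rejection the Markov intervals give it, because $m/(nq)\le\hat e+1/(\omega d)$ with probability $1-o(1)$ and $|\Omega|=o_P(n^2)$.

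*Length.* Along a regular sequence, Lemma 1 gives
$$\beta\le\|B\|_F+2\sqrt\omega\,\|P_{\Omega_1}\Delta\|=\mathsf o .$$
By (6), the algorithm accepts with probability $1-o(1)$. In (5), replace $n\Gamma_{xy}$ by $\sigma_{xy}^2$, and then $\hat P,\hat Q$ by $P,Q$. The result is $ds_{ij}^2$. The average absolute change is negligible, by Lemma 1 and the bound $\sum_{il}|\hat P_{il}^2-P_{il}^2|\le\|\hat P-P\|_F\|\hat P+P\|_F$. Hence $\operatorname{avg}|\hat t_{ij}-\sqrt d\,s_{ij}|=\mathsf o$. Since $nq\sim d$, the claim follows. ∎

### A.2 Proof of Theorem 2

*Rescaling.* Step 1 replaces $O$ by $D^{-1}OD'^{-1}$. Here $D,D'$ are diagonal, determined by the first fold, and have diagonal entries between positive constants. This preserves rank, boundedness, regularity and (3).

It also preserves Lemma 1. The spectral bounds in the proof of that lemma change only by constant factors. The one step that needs attention is the bound on $P(Y_1-M^*)Q$. After rescaling, its norm is at most $C\|U^\top D^{-2}(Y_1-M^*)D'^{-2}V\|_F$, written in the original variables.

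The row and column averages of $P_{\Omega_1}(O\circ O)/q_1$ have variance $O(\omega/d)$. Along the regular sequence, Lemma 1 for the first pilot then shows that $\operatorname{avg}|\hat F_i-F_i|$ and $\operatorname{avg}|\hat F'_j-F'_j|$ are negligible. The rows of $U,V$ have norm $O(n^{-1/2})$, so $D^{-2}U$ and $D'^{-2}V$ are within negligible Frobenius distance of deterministic matrices of bounded norm. The variance calculation in Appendix B applies to those matrices.

From now on, $M^*$, $M^0$, $Y$ and the quantities derived from them refer to the rescaled data.

*The statistic.* Put $\Psi=1+\|\Delta\|_4^4$. Since $\operatorname{rank}\Delta\le R+2\omega\le2R$, we have $\|X\|_F^2\le\|\Delta\|_F^2\le\sqrt{2R\Psi}$. For $A=P_{\Omega_1}\Delta-q_1\Delta$, Lemma 1 gives
$$\|A\|_4^4\le\|A\|^2\|\Delta\|_F^2\preceq p^2\sqrt{R\Psi}.$$
Hence $\|X-\Delta\|_4=\mathsf o\,\Psi^{1/4}$. The rows and columns of $X$ have squared norm $\preceq p$, so (2) gives $|\mathsf C(X)-\|X\|_4^4|\preceq p\sqrt{R\Psi}$. By Lemma 2(a),
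$$\mathsf C(Y)=\|\Delta\|_4^4+\mathsf C(N)+\mathsf o\,\Psi.\tag{7}$$

The mean of $G_1$ differs from $\hat U^\top XX^\top\hat U$ by $\preceq p$ in Frobenius norm. Its parts linear and quadratic in $N$ have mean square $\preceq\|X\|_F^2/n\preceq p$ and $\preceq1/n$, respectively. The analogous bounds hold for $\hat V^\top\operatorname{off}(Y^\top Y)\hat V$, and $\mathbb E\|\hat U^\top N\hat V\|_F^2\preceq1/n$. It follows that
$$T=K+\mathsf C(N)+\mathsf o\,\Psi,\qquad K:=\|\Delta\|_4^4-\|\hat P\Delta\|_4^4-\|(I-\hat P)\Delta\hat Q\|_4^4.\tag{8}$$

*Honesty.* For any matrix $A$ and orthogonal projector $\Pi$,
$$\|A\|_4^4\ge\|\Pi A\|_4^4+\|(I-\Pi)A\|_4^4,$$
because positive semidefinite matrices have nonnegative inner product. Applying this on the left and then on the right gives $K\ge\|B\|_4^4$.

The matrix $B=\sqrt{q/n}\,(I-\hat P)M^*(I-\hat Q)$ has rank at most $R$. So $\|\Delta\|_F^2\le\sqrt R\|B\|_4^2+4\omega\|\Delta\|^2$, and
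$$\|\Delta\|_F^4/R\le K+\mathsf o\,\Psi=T-\mathsf C(N)+\mathsf o\,\Psi .$$

By Lemma 2(b), every subsequential limit of $\mathsf C(N)/(\nu+1/(2z_\delta\omega))$ is a centered Gaussian with variance at most one. So $-\mathsf C(N)\le z_\delta\nu+1/(2\omega)$ with probability at least $1-\delta-o(1)$. Moreover $\nu=\hat\nu+\mathsf o$, and (7) gives $\Psi\le2|\mathsf C(Y)|+O_P(\omega^C)$. The last two terms of $\hat u$ therefore absorb all the errors, and
$$\mathbb P\big(\|\Delta\|_F^4\le R\hat u\big)\ge1-\delta-o(1).$$
The mean squared error of $M^0$ is $\|\Delta\|_F^2/(nq)$, so the Markov intervals are honest.

*Length.* Along the regular sequence, $\Psi=O_P(\omega^2)$. By Lemma 1, $\Delta$ is within negligible Frobenius distance of
$$\hat P\Delta(I-\hat Q)+(I-\hat P)\Delta\hat Q .$$
These two summands have orthogonal row spaces and orthogonal column spaces, so $K=\mathsf o$. Lemma 1 also gives $\nu=\nu_0+\mathsf o$, where $\nu_0=2n^{-2}\|(\sigma_{ij}^2/a_{ij}^2)\|_4^2$ in terms of the original variances.

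By (7), (8) and Lemma 2, $\hat u/\nu_0\Rightarrow(g+z_\delta)_+$. Finally,
$$\bar h=(1+o_P(1))\,\frac{2\operatorname{avg}a_{ij}}{3\sqrt{\alpha d}}\,(R\hat u)^{1/4},$$
and $\operatorname{avg}(a_{ij})\,\nu_0^{1/4}=2^{1/4}\bar\sigma$. ∎

### A.3 Proof of Theorem 3

*Step 1: honest intervals are long under $\mathbb P_1$.* Let $\mathbb Q$ draw the prior variables as before and draw the data independently from $\mathbb P_0$. We use the standard entropy inequality
$$\mathbb P_1(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}.\tag{9}$$
Here $\mathrm{KL}(\mathbb P_1\|\mathbb Q)\le\sum_{ij}p\,\mathbb EW_{ij}^2/\sigma_{ij}^2=O(n\sqrt k)$.

Under $\mathbb Q$, condition on the intervals, the labels and $\eta$. In an undeleted column with $\eta_j\ne0$, the entry $M^\circ_{ij}+W_{ij}$ is missed with probability at least
$$m_{ij}=3\alpha\kappa u_i\big(1-h_{ij}/(\rho\pi_{ij})\big)_+\in[0,1].$$
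The number of misses in undeleted columns is a sum of $nk$ independent terms, one for each $\xi_{il}$, each in $[0,2n/k]$. By Hoeffding's inequality, it falls $\gamma n^2$ below its mean with probability at most $e^{-\gamma^2nk/2}$. By (9), under $\mathbb P_1$,
$$1-\mathrm{CR}\ge\operatorname{avg}\big(|\eta_j|m_{ij}\big)-o_P(1).$$

Next, $\operatorname{avg}\big((|\eta_j|-u'_j/\kappa)m_{ij}\big)\to0$ in $\mathbb Q$-probability, by Chebyshev's inequality. This quantity depends only on $(|\eta_j|)_j$ and the intervals. So it also tends to zero under $\mathbb P_1$, by Cauchy–Schwarz and the conditional bound in Lemma 3. Since $\operatorname{avg}\pi_{ij}=1$,
$$1-\mathrm{CR}\ge3\alpha(1-\bar h/\rho)-o_P(1).$$
For $\gamma>0$, let $\mathcal A=\{\bar h\ge(2/3-\gamma)\rho\}$. Honesty now forces $\liminf\mathbb P_1(\mathcal A)\ge1-\delta$. Since $\mathbb P_0(\mathcal A)\ge\mathbb P_1(\mathcal A)^2/\mathbb E_0\mathcal L^2$ and $\mu$ is arbitrary, this proves (a).

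*Step 2: the limit of $\mathcal L$ in case (b).* Put
$$Y_{ij}=P_\Omega(O-M^\circ)_{ij}/(\pi_{ij}\sqrt d),\qquad S=\mathsf C(Y)/(2\bar\sigma^4).$$
Given $W$, the mean of $Y$ has entries $X_{ij}=\sqrt{p/n}\,W_{ij}/\pi_{ij}$, and $X_{ij}^2=O(\sqrt k/n^2)$. So Lemma 2 applies with $\varepsilon=1/d+\sqrt k/n$. Under both laws, $n\Gamma_{ij}=\bar\sigma^2\pi_{ij}^{1/2}+o(1)$ uniformly, which gives $\nu\sim2\bar\sigma^4$. In particular, $S\Rightarrow g$ under $\mathbb P_0$.

Under $\mathbb P_1$, the law of large numbers gives $\|X\|_F^2=(1+o_P(1))\alpha d\rho^2$. Since $X$ has rank at most $k$,
$$\|X\|_4^4\ge\|X\|_F^4/k=2\mu\bar\sigma^4+o_P(1).$$
By (2), $\mathsf C(X)\ge\|X\|_4^4-O(k/n)$. Thus $S$ is bounded below by a variable converging in law to $g+\mu$.

Let $\phi_H(x)=\min(e^{\mu x-\mu^2/2},H)$, which is bounded, continuous and nondecreasing. Since $\mathbb E_0[\mathcal L\phi_H(S)]=\mathbb E_1\phi_H(S)$, Lemma 3 gives
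$$\limsup\mathbb E_0(\mathcal L-\phi_H(S))^2\le e^{\mu^2}-2\mathbb E\phi_H(g+\mu)+\mathbb E\phi_H(g)^2 .$$
The right side tends to zero as $H\to\infty$. Hence $\mathcal L\Rightarrow e^{\mu g-\mu^2/2}$ under $\mathbb P_0$, and $\mathcal L$ is uniformly integrable.

*Step 3: Neyman–Pearson.* For every $c>0$, we have $\mathbb P_1(\mathcal A)-c\,\mathbb P_0(\mathcal A)\le\mathbb E_0(\mathcal L-c)_+$. Take $c=e^{\mu(\mu-z_\delta)-\mu^2/2}$ and pass to the limit:
$$\liminf\mathbb P_0(\mathcal A)\ge\mathbb P(g+z_\delta\ge\mu)=\mathbb P\Big(\Lambda\ge\frac{2(2\mu)^{1/4}}{3\sqrt\alpha}\Big).$$
Now $\mu$ and $\gamma$ are arbitrary, $k/R\to1$, and $\Lambda$ has no atoms in $(0,\infty)$. This proves (b). ∎

### A.4 Proof of Proposition 4

Perturb the entries of $M^*\equiv1/2$ by independent uniform variables on $[-\rho,\rho]$, with $\rho\le1/4$. Define $\mathbb P_0,\mathbb P_1,\mathbb Q,\mathcal L$ as before. The event $\{\mathrm{CR}>\bar h/\rho+1/12\}$ has $\mathbb Q$-probability at most $e^{-n^2/72}$, and $\mathrm{KL}(\mathbb P_1\|\mathbb Q)=O(n^2p\rho^2)$. By (9) and honesty with $\gamma=1/12$,
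$$\mathbb P_1(\bar h\ge\rho/2)\ge1-\delta-O(p\rho^2)-o(1).$$

For binary noise, the data have the same law under $\mathbb P_0$ and $\mathbb P_1$. A small constant $\rho$ gives (b).

For Gaussian or Poisson noise, take $\rho=2t/\sqrt d$. With $w,w'$ independent and uniform on $[-\rho,\rho]$, and $\sigma^2$ the variance under $\mathbb P_0$,
$$\mathbb E_0\mathcal L^2=\big(1+p(\mathbb Ee^{ww'/\sigma^2}-1)\big)^{n^2}\le e^{Cn^2p\rho^4}=e^{O(1/p)}.$$
Cauchy–Schwarz gives (a). ∎

## Appendix B. Technical Lemmas

### B.1 Proof of Lemma 1

We use the following consequence of Lemma 4 of McRae and Davenport (2021). Suppose an $n\times n$ matrix has independent centered entries with bounded $\psi_1$ norms and variances $O(q_1)$, where $nq_1\ge\log^3n$. Then its spectral norm is $O(\sqrt{nq_1})$ with probability $1-o(1)$. This applies to $P_{\Omega_1}(O)-q_1M^*$, to $P_{\Omega_1}(M^*)-q_1M^*$, and to the centered indicator matrix of $\Omega_1$.

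Schur's inequality $\|A\circ(GH^\top)\|\le\|A\|\|G\|_{2,\infty}\|H\|_{2,\infty}$ and (1) now give $\|P_{\Omega_1}M^0-q_1M^0\|\preceq\sqrt{nq_1}$. Combining this with the bound for $M^*$ and multiplying by $\sqrt{q/n}$ proves the first claim.

Now take a regular sequence and put $\theta=\sqrt{\omega/d}$. With probability $1-o(1)$ we have $\|Y_1-M^*\|\le Cn\theta$, so exactly $r$ singular values are selected. By Wedin's theorem, the selected singular vectors are within $C\theta$ of rotations of $U,V$ in Frobenius norm. Trimming does not increase these distances, since the true rows have norm at most $\frac12\sqrt{\omega/n}$. The trimmed matrices thus have singular values $1+O(\theta)$. So (1) holds, and $\|\hat P-P\|_F+\|\hat Q-Q\|_F\le C\theta$.

It follows that $\|M^*-M^0\|_F\le Cn\theta$, that is, $\|\Delta\|_F\le C\sqrt\omega$. Also
$$B=\sqrt{q/n}\,(P-\hat P)M^*(Q-\hat Q)$$
has Frobenius norm $O(\omega/\sqrt d)$.

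Next, $\hat P\Delta\hat Q=-\sqrt{q/n}\,\hat P(Y_1-M^*)\hat Q$. Replacing $\hat P,\hat Q$ by $P,Q$ changes this by $O(\theta\sqrt\omega)$. By independence of the entries,
$$\frac qn\,\mathbb E\|U^\top(Y_1-M^*)V\|_F^2=O(\omega/n).$$
The last claim follows from $n\Gamma_{ij}=1_{(i,j)\notin\Omega_1}[\sigma_{ij}^2+(1-q)(M^*-M^0)_{ij}^2]$. ∎

### B.2 Proof of Lemma 2

(a) Expand $\mathsf C(X+N)$. The monomials in $N$ are multilinear, hence orthogonal, and one of degree $l$ has variance $\preceq n^{-l}$. Up to constant factors and transposition, the coefficients in degrees one to three are as follows.

| Monomial | Coefficient | Bound on the sum of squares |
|---|---|---|
| $N_{ij}$ | $(XX^\top X)_{ij}-X_{ij}(\lVert X_{i\cdot}\rVert^2+\lVert X_{\cdot j}\rVert^2-X_{ij}^2)$ | $9\lVert X\rVert^4\lVert X\rVert_F^2$ |
| $N_{ij}N_{i'j'}$ | $X_{ij'}X_{i'j}$ | $\lVert X\rVert_F^4$ |
| $N_{ij}N_{ij'}$ | $(X^\top X)_{jj'}-X_{ij}X_{ij'}$ | $2n\lVert X\rVert_4^4+2\lVert X\rVert_F^4$ |
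| $N_{ij}N_{ij'}N_{i'j}$ | $X_{i'j'}$ | $n^2\lVert X\rVert_F^2$ |

Since $\|X\|_F^2\preceq\varepsilon n$, their total variance is $\preceq\varepsilon(1+\|X\|_4^4)$.

(b) The $m$-th moment is a sum over $m$-tuples of four-cycles in which every edge is used at least twice. Suppose their union has $x$ vertices and $e$ edges. All degrees are at least two, so $x\le e\le2m$. By (3), such tuples contribute $\preceq n^{x-e}d^{e-2m}$ in absolute value. This is $\preceq1/d$ unless $x=e=2m$. In that case the cycles coincide in pairs and different pairs are vertex-disjoint. These tuples contribute $(m-1)!!\,\nu^m$, up to an error $\preceq1/n$.

(c) The mean of $\mathsf C(Y\circ Y)$ is $\mathsf C(\Gamma+X\circ X)$, which differs from $\mathsf C(\Gamma)$ by $\preceq\varepsilon$. Only pairs of cycles sharing an edge contribute to the variance. Their unions have $x\le e\le7$ and contribute $\preceq n^{x-e}d^{e-8}\le1/d$. Finally, $|\hat\nu-\nu|^2\le|\hat\nu^2-\nu^2|$. ∎

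### B.3 Proof of Lemma 3

For two-valued observations, the likelihood ratio given $W$ is
$$\prod_{(i,j)\in\Omega}\big(1+W_{ij}(O_{ij}-M^\circ_{ij})/\sigma_{ij}^2\big).$$
With $W'$ an independent copy of $W$, it follows that
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{ij}\Big(1+\frac{pW_{ij}W'_{ij}}{\sigma_{ij}^2}\Big)=\sum_{G\subseteq[n]^2}\Big(\mathbb E\prod_GW_{ij}\Big)^2\prod_G\frac p{\sigma_{ij}^2}.\tag{10}$$
Given the labels, each mixed moment of $(\xi,\eta)$ lies in $[0,1]$ and vanishes unless all exponents are even. This stays true after conditioning on $(|\eta_j|)_j$.

*Boundedness.* Let $w_{ij}=\xi_{i,c(j)}\eta_j$, now with $\xi,\eta$ replaced by uniform signs and with the same deletion rule. Put $\tau=2\max_{ij}p\rho^2\pi_{ij}^2/\sigma_{ij}^2\asymp\sqrt k/n$. A term of (10) with $e$ edges is at most $2^{-e}$ times the corresponding term in the expansion of
$$\Xi=\mathbb E\prod_{ij}(1+\tau w_{ij}w'_{ij}).$$
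We show that $\Xi$ is bounded.

Condition on the labels and column signs of both copies. Let $J$ be the set of columns deleted in neither, and define the $k\times k$ matrix
$$H_{ll'}=\sum_{j\in J:\ c(j)=l,\ c'(j)=l'}\eta_j\eta'_j .$$
Its absolute row and column sums are at most $2n/k$, so $\|H\|\le2n/k$. Let $\tanh\beta=\tau$, so that $1+\tau x=e^{\beta x}/\cosh\beta$ for $x=\pm1$. The rows are independent, and each contributes the factor
$$(\cosh\beta)^{-|J|}\,\mathbb Ee^{\beta\xi^\top H\xi'}\le(\cosh\beta)^{-|J|}\det(I-\beta^2HH^\top)^{-1/2}.$$
Here we replaced the sign vectors $\xi,\xi'$ by Gaussians, one at a time, using $\cosh x\le e^{x^2/2}$.

We have $\beta^2\|H\|^2\le C/k$ and $\log\cosh\beta\ge\beta^2/2-\beta^4$. The product over the $n$ rows is therefore at most
$$C\exp\big(\lambda(\|H\|_F^2-|J|)\big),\qquad\lambda=\tfrac12n\beta^2(1+C/k)\asymp k/n .$$

Now average over the column signs. A cell $(l,l')$ containing $m$ columns of $J$ contributes $\psi(m)=\mathbb Ee^{\lambda(S_m^2-m)}$, where $S_m$ is a sum of $m$ signs. The function $\psi$ is nondecreasing, since $S_m^2-m$ is a martingale. Also $\psi(0)=\psi(1)=1$, and Gaussian comparison gives $\psi(m)\le e^{-\lambda m}(1-2\lambda m)^{-1/2}$ for $\lambda m<1/2$. Thus
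$$\psi(m)\le1+C\lambda^2m(m-1)\quad\text{if }\lambda m\le\tfrac14,\qquad\psi(m)\le e^{\lambda m^2}\le e^{Cm}\quad\text{if }m\le2n/k .$$

Before deletion, the cell counts are multinomial. They are negatively associated, so the expectation of a product of nonnegative nondecreasing functions of them is at most the product of the expectations (Joag-Dev and Proschan, 1983). Each count $m$ is $\mathrm{Bin}(n,k^{-2})$, and $\mathbb P(m=x)\le(en/(k^2x))^x$. Since $\lambda\to0$,
$$\mathbb E\psi\big(\min(m,\lfloor2n/k\rfloor)\big)\le1+\frac{C\lambda^2n^2}{k^4}+\sum_{x>1/(4\lambda)}(C/k)^x=1+O(k^{-2}).$$
There are $k^2$ cells, so $\Xi=O(1)$. This proves both boundedness claims. It also shows that graphs with more than $e$ edges contribute $O(2^{-e})$ to (10), uniformly in $n$.

*The limit.* We may now treat each number of edges $e$ separately. We may also ignore deletion, which only decreases the terms of (10).

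Suppose $G$ touches $x$ rows and $y$ columns. Its term vanishes unless all degrees are even, so $x,y\le e/2$. A labeling contributes only if no label occurs exactly once among the $y$ columns, which has probability $O(k^{-y/2})$. Such graphs therefore contribute
$$O\big(n^{x+y}(\sqrt k/n)^ek^{-y}\big)=O\big(n^{x-e/2}(k/n)^{e/2-y}\big).$$
This tends to zero unless $x=y=e/2$, in which case $G$ is a vertex-disjoint union of cycles. The moments factor over these cycles. All columns of a cycle of length $2l$ must share a label, so cycles of that length have total weight $O(k^{2-l})$. Only unions of four-cycles remain.

For a four-cycle on rows $i,i'$ and columns $j,j'$, put $\varpi=u_iu_{i'}u'_ju'_{j'}$. Its moment is $\alpha^2\rho^4\varpi^3/k$. In case (b), the product of its four variances is $\bar\sigma^8\varpi^5$. The total weight of four-cycles is therefore
$$\frac{p^4\alpha^4\rho^8}{k^2\bar\sigma^8}\sum_{\text{cycles}}\varpi\le\frac{d^4\alpha^4\rho^8}{4k^2\bar\sigma^8}=\mu^2 .$$
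Unions of $t$ such cycles contribute at most $\mu^{2t}/t!$. Summing over $t$ gives $e^{\mu^2}$. ∎
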